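# Maximal Coherent Sets of Gambles without Nonprincipal Ultrafilters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information algebra of coherent sets of gambles contains propositional logic, and it is represented by sets of its *atoms*, the maximal coherent sets. This is the counterpart for desirability of Stone's representation by ultrafilters. We show that it does not imply the existence of any nonprincipal ultrafilter. If ZF is consistent, then there is a model of ZF in which every coherent set of gambles, on every possibility space, is the intersection of its atoms, while every ultrafilter on every set is principal. In this model every partial vector order on a real vector space extends to a total one, so the Hahn–Banach theorem and the order extension principle hold too. The representation theorem for coherent choice functions, by contrast, fails there on every infinite possibility space. The model does not satisfy dependent choice.

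## 1 Introduction and Overview

Kohlas, Casanova and Zaffalon [11] have placed the information algebra of coherent sets of gambles [12] between two algebras of sets. Subsets of the possibility space correspond to particular coherent sets, and each coherent set is represented by the set of its atoms. The first map makes propositional logic a part of imprecise probability. The second is an analogue of Stone's theorem, with atoms in place of ultrafilters.

Both representation theorems need some form of choice; atoms are usually obtained from Zorn's lemma [4]. Since logic embeds into desirability, one may expect the theorem for desirability to imply Stone's, or at least to supply one nonprincipal ultrafilter. We prove that it does not. Relative to the consistency of ZF, all coherent sets can be represented by their atoms while all ultrafilters are principal (Theorem 4). It follows that the representation of non-binary choice by coherent sets of gambles [3] cannot be derived in ZF from the representation by atoms, even on a countable space.

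The closest earlier results concern weaker principles. Pincus [13] showed that the Hahn–Banach theorem does not imply the prime ideal theorem. Pincus and Solovay [14] obtained the Hahn–Banach theorem, together with dependent choice, in a model without nonprincipal ultrafilters. This covers lower previsions. An atom, however, must also order gambles with equal previsions, and gambles that are infinitesimal relative to others. Felgner and Truss [6] showed that the order extension principle does not imply the prime ideal theorem. The extension principle for vector orders that holds in our model implies both of these principles. For the strength of compactness in fragments of logic, see [10].

The use of random reals comes from [14], and the exclusion of ultrafilters follows ideas of Feferman [5] and Blass [2]. Our symmetries are a group-valued form of the switching of graphs [15]. The main difficulty is that total vector orders, unlike previsions, cannot be averaged: their values lie on different scales, and the largest scale need not be attained.

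Section 2 recalls desirability and atoms. Sections 3 and 4 construct a symmetric family of random sets and establish its independence properties. Section 5 overcomes the difficulty with scales. Section 6 builds the model, and Section 7 draws the consequences for logic. Sections 3–5 use ordinary probability theory in ZFC.

## 2 Desirability and Atoms

In this section we work in ZF. For a subset $A$ of a real vector space, $\operatorname{posi}(A)$ is the set of nonempty finite combinations of its elements with positive coefficients.

**Definition 1 (Strict cone).** A set $C$ is a *strict cone* if $\operatorname{posi}(C)=C$ and $0\notin C$. It is *total* if it contains $w$ or $-w$ for every $w\ne0$. The *total extension principle* TE says that every strict cone in a real vector space is contained in a total one.

Let $\mathcal L$ be the space of gambles, that is, bounded real functions, on a nonempty set $\Omega$. A set $D\subseteq\mathcal L$ is *coherent* if it is a strict cone containing $\mathcal L^+=\{f\ge0:f\neq0\}$. The coherent sets and $\mathcal L$ form the information algebra $\Phi(\Omega)$. The combination $D_1\cdot D_2$ is its least element containing $D_1\cup D_2$. For a partition $x$ of $\Omega$, the extraction $\epsilon_x(D)$ is its least element containing $D\cap\mathcal L_x$, where $\mathcal L_x$ consists of the gambles constant on the blocks of $x$.

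The atoms are exactly the total coherent sets. We write $At(D)$ for the set of atoms containing $D$, and $\sigma_x$ for saturation under the relation $M\cap\mathcal L_x=M'\cap\mathcal L_x$. The first part of the next proposition is the representation of [11], with its use of choice made explicit.

**Proposition 1.** *Assume TE. Then every coherent $D$ equals $\bigcap At(D)$, and*
$$At(D_1\cdot D_2)=At(D_1)\cap At(D_2),\qquad At(\epsilon_x(D))=\sigma_x(At(D)).$$
*Moreover, the Hahn–Banach theorem holds, and every partial order extends to a linear order.*

*Proof.* By TE, $At(D)\neq\emptyset$. If $0\ne f\notin D$, then $\operatorname{posi}(D\cup\{-f\})$ is coherent, so some atom of $D$ omits $f$. The identity for combination and the inclusion $\supseteq$ for extraction are immediate. If an atom $M$ contains $D\cap\mathcal L_x$, then $\operatorname{posi}(D\cup(M\cap\mathcal L_x))$ omits $0$, and any of its atoms agrees with $M$ on $\mathcal L_x$.

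For a sublinear $p$ on $W$, extend $\{(w,t):t>p(w)\}$ to a total cone $M$ in $W\times\mathbb R$. Then $w\mapsto\inf\{t:(w,t)\in M\}$ is linear and dominated by $p$. This is a standard equivalent of the Hahn–Banach theorem. For a partial order, apply TE to the strict cone generated by the vectors $\delta_{a'}-\delta_a$, $a<a'$, in the free vector space on its domain. ∎

## 3 A Symmetric Family of Random Sets

Let $Y=(\mathbb Z/2)^{\mathbb N}$ with its Haar probability. We identify its elements with subsets of $\mathbb N$. Let $\Gamma\subseteq Y$ be the countable subgroup of eventually constant sequences.

Take a disjoint union $I=\bigcup_{k\in\mathbb N}I_k$ of countably infinite sets, called *sorts*. Assign a value $e(a,a')\in\Gamma$ to each unordered pair of distinct points of the same sort, so that the following *extension property* holds: for every finite $S\subseteq I_k$, every map $S\to\Gamma$ equals $e(a,\cdot)$ for infinitely many $a\in I_k\setminus S$. Thus any prescription of sorts and values for countably many new points, over a finite set, can be realized in $I$. An *exact copy over* $R$ is an image under an injection that fixes $R$ pointwise and preserves sorts and $e$.

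**Definition 2 (Switching map).** A sort-preserving injection $\pi:S\to I$ is a *switching map* if some $g:S\to\Gamma$ satisfies
$$e(\pi a,\pi a')=e(a,a')+g(a)+g(a')$$
for all distinct $a,a'\in S$ of the same sort. We call $g$ a *gauge* of $\pi$.

A gauge is unique up to a constant on each sort, and it can be chosen to vanish on the fixed points of $\pi$. Let $G$ be the group of switching permutations of $I$, and $G_S$ the pointwise stabilizer of $S$. By the usual back-and-forth argument, every finite switching map extends to an element of $G$.

Let $z_a,y_a$, for $a\in I$, be independent and uniform in $Y$. For distinct points of the same sort put
$$u_{aa'}=y_a+y_{a'}+e(a,a').$$
We retain only $\xi=((z_a),(u_{aa'}))$. It takes values in a countable power $\Xi$ of $Y$, and we denote its law by $P_0$. This law is invariant when $G$ permutes the indices, since the variables $y_{\pi a}+g(a)$ are again independent and uniform. Let $\mathcal B$ be the $\sigma$-algebra generated by $\xi$, and $\mathcal B_S$ the one generated by the coordinates whose indices lie in $S$. Events are identified modulo null sets.

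**Definition 3 (Extension).** For finite $E\subseteq I$, an *$E$-extension* is a probability space with a measure-preserving action of $G_E$, carrying an equivariant random element $\xi$ of law $P_0$. For finite $S\supseteq E$, let $\mathcal F_S$ be its $\sigma$-algebra of $G_S$-invariant events.

Item 1 of the following lemma is analogous to a theorem of Jahel and Tsankov [8] on $\aleph_0$-categorical structures.

**Lemma 1.** *Let $S,S'\supseteq E$ be finite and $R=S\cap S'$. Let $A,A'$ be bounded and measurable for $\mathcal F_S,\mathcal F_{S'}$ respectively.*

1. *$\mathbb E[A\mid\mathcal F_{S'}]=\mathbb E[A\mid\mathcal F_R]$.*
2. *$\mathbb E[A\mid\mathcal B]$ is $\mathcal B_S$-measurable. Hence $\mathcal F_S\cap\mathcal B=\mathcal B_S$, and conditioning on $\mathcal B$ commutes with conditioning on $\mathcal F_S$.*
3. *If $\mathbb E[AH\mid\mathcal B]=0$ for every bounded $\mathcal F_R$-measurable $H$, then $\mathbb E[AA'\mid\mathcal B]=0$.*
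4. *If $A,A'$ are $\mathcal B$-measurable, $U\in\mathcal B_S$ and $P(U\cap\{A=A'\})>0$, then $P(U\cap\{A=H\})>0$ for some $\mathcal B_R$-measurable $H$.*

*Items 1 and 2 extend to integrable $A$ by approximation.*

*Proof.* 1. We first show that $\langle\pi A,A'\rangle=\langle A,A'\rangle$ whenever $\pi\in G_R$ and $\pi S\cap S'=R$. Let $g$ be a gauge of $\pi$ vanishing on $R$. Take exact copies $\tau_iS$ and $\tau'_jS'$ over $R$, pairwise disjoint outside $R$. For $a\in S\setminus R$ and $a'\in S'\setminus R$ of the same sort, prescribe
$$e(\tau_i a,\tau'_j a')=\begin{cases}e(a,a')&i\le j,\\ e(\pi a,a')+g(a)&i>j.\end{cases}$$
Then $\langle\tau_iA,\tau_j'A'\rangle$ equals $\langle A,A'\rangle$ for $i\le j$ and $\langle\pi A,A'\rangle$ for $i>j$. Along weakly convergent subsequences the two iterated limits coincide, which proves the claim.

Now let $A_\infty$ be a weak limit of $\pi_nA$, where $\pi_n\in G_R$ and the sets $\pi_n(S\setminus R)$ are disjoint. For $\pi\in G_R$, the claim shows that $\pi A_\infty-A_\infty$ is orthogonal to every $L^2(\mathcal F_{S''})$ with $S''\supseteq R$ finite. It also lies in their closed span, so it is zero. Thus $A_\infty$ is $\mathcal F_R$-measurable, and $\langle A,A'\rangle=\langle A_\infty,A'\rangle$ for every $A'$.

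2. An orthonormal basis of $L^2(\mathcal B)$ consists of the finite products
$$\psi=\prod_a\alpha_a(z_a)\beta_a(y_a),\qquad\text{where }\prod_{a\in I_k}\beta_a=1\text{ for all }k,$$
and $\alpha_a,\beta_a$ are continuous characters of $Y$. Here $y$ can be any solution of the equations defining $u$. The support of $\psi$ is the set of points with a nontrivial factor, and the products supported in $S$ span $L^2(\mathcal B_S)$. The group $G$ permutes the basis up to sign. A product not supported in $S$ has infinitely many orthogonal $G_S$-translates, so $\langle A,\psi\rangle=0$ by Bessel's inequality.

3. By item 2 it suffices to prove $\mathbb E[AA'\psi]=0$ for $\psi$ supported in $S\cup S'$. Put $\theta_k=\prod_{a\in S\cap I_k}\beta_a$.

Suppose first that $\theta_k=1$ whenever $R\cap I_k=\emptyset$. Then $\psi=\psi_1\psi_2$ for basis elements supported in $S$ and $S'$: in each sort meeting $R$, insert $\theta_k(y_o)$ in both factors, for some $o\in R\cap I_k$. By item 1, $H=\mathbb E[A'\psi_2\mid\mathcal F_S]$ is $\mathcal F_R$-measurable. Hence $\mathbb E[AA'\psi]=\mathbb E[AH\psi_1]=0$.

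Otherwise choose $k$ with $R\cap I_k=\emptyset$ and $\gamma\in\Gamma$ with $\theta_k(\gamma)=-1$. Let $(h_{ij})$ be a Hadamard matrix of order $n$. Take exact copies as in item 1, but now let $e(\tau_i a,\tau'_ja')$ be $e(a,a')+\gamma$ if $a,a'\in I_k$ and $h_{ij}=-1$, and $e(a,a')$ otherwise.

Each $\tau_i\cup\tau'_j$ is a switching map. Its gauge is $\gamma$ on $S\cap I_k$ if $h_{ij}=-1$, and zero in all other cases. It therefore sends $AA'\psi$ to $h_{ij}A_iA'_j$, where $|A_i|\le\|A\|_\infty$ and $|A'_j|\le\|A'\|_\infty$. The matrix has operator norm $\sqrt n$, so averaging over $i,j$ gives
$$|\mathbb E[AA'\psi]|\le n^{-1/2}\|A\|_\infty\|A'\|_\infty .$$
Let $n$ tend to infinity through the powers of two.

4. By items 1 and 2, the conditional law of $A'$ given $\mathcal B_S$ is $\mathcal B_R$-measurable. On a non-null part of $U$, this law has a point mass at $A$. Every point mass is located at a quantile of rational level, so one of these countably many quantiles serves as $H$. ∎

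## 4 Tuples and Ranks

Fix a finite $E$ and a tuple $b^\circ$ of $d$ distinct points outside $E$. Let $\mathcal T$ be its $G_E$-orbit. For $T\subseteq\{1,\dots,d\}$ we denote a subtuple by $b_T$, and we abbreviate $\mathcal F_{E\cup b}$ to $\mathcal F_{Eb}$. If $A$ is an $\mathcal F_{Eb^\circ}$-measurable variable or event, then $A(b)$ is its translate under any element of $G_E$ sending $b^\circ$ to $b$.

A *box* is a non-null event in $\mathcal B_{Eb^\circ}$. Two tuples $b,b'$ are *aligned* if $b_i=b'_j$ implies $i=j$. A set of tuples is aligned if its members are pairwise aligned.

Let $d\ge1$. Choose disjoint exact copies $b^1=b^\circ,b^2,\dots$ over $E$, with $e=0$ between different copies. Every permutation of finitely many of them is a switching map. We say that $b'$ is *free over* $b$ if $(b,b')$ lies in the $G_E$-orbit of $(b^1,b^2)$.

Any two aligned tuples $b,b'\in\mathcal T$ admit a tuple $b''$ that is free over both. Indeed, let $g,g'$ be gauges, vanishing on $E$, of maps in $G_E$ sending $b^\circ$ to $b,b'$. After adding constants on sorts disjoint from $E$, they agree at every position $i$ with $b_i=b'_i$. Take an exact copy $b''$ of $b^\circ$ over $E$, disjoint from $b\cup b'$, with
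$$e(b_i,b''_j)=g(b^\circ_i),\qquad e(b'_i,b''_j)=g'(b_i^\circ)$$
whenever the sorts agree.

**Lemma 2.** *Let $d\geq1$, and let $\preceq$ be an equivariant random total preorder on $\mathcal T$, defined on an $E$-extension. There is an $\mathcal F_{Eb^\circ}$-measurable rank $\rho_0$, with values in $[0,1]$, such that for all aligned $b,b'$:*

1. *almost surely, $b\preceq b'$ implies $\rho_0(b)\le\rho_0(b')$;*
2. *for each $\mathcal F_E$-measurable $H$, almost surely $\rho_0(b)=\rho_0(b')=H$ implies $b\sim b'$.*

*Proof.* Put $\rho_0(b)=P(b''\prec b\mid\mathcal F_{Eb})$, where $b''$ is free over $b$. By invariance the choice of $b''$ is immaterial. Choose it free over both $b$ and $b'$. By Lemma 1(1), both ranks can then be computed by conditioning on $\mathcal F_{Ebb'}$, and item 1 follows.

Consider the event that $b^1\prec b^2$ and $\rho_0(b^1)=\rho_0(b^2)$. By the same computation, almost surely on this event no $n\ge3$ satisfies $b^1\preceq b^n\prec b^2$. So $b^1$ is the unique greatest tuple strictly below $b^2$ among $b^1,b^3,\dots,b^n$. By symmetry this has probability at most $1/(n-1)$, for every $n$. Hence free pairs of equal rank are almost surely equivalent.

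For item 2, take again $b''$ free over both tuples. Then
$$P(\rho_0(b'')=H\mid\mathcal F_{Ebb'})=P(\rho_0(b)=H\mid\mathcal F_E),$$
which is positive almost surely on $\{\rho_0(b)=H\}$. A non-null event on which item 2 fails would therefore meet $\{\rho_0(b'')=H\}$ in a non-null event. There $b\sim b''\sim b'$, a contradiction. ∎

## 5 Profiles and Rules

A profile records the leading terms of a family of quantities that may lie on different scales.

**Definition 4 (Profile).** For $X\in\mathbb R^{\mathcal T}$ and finite nonempty $F\subseteq\mathcal T$, put $X_F=X|_F/\max_F|X|$, with $0/0=0$. Let $K$ be the closure of the set of all families $(X_F)_F$ in $\prod_F[-1,1]^F$. Its elements are called *profiles*.

The space $K$ is compact and metrizable. Let a profile $X$ be the limit of real families $X^n$. The sign of $X^n(b)$ is eventually constant, and we call it the sign of $X(b)$. The ratio $|X(b)/X(b')|\in[0,\infty]$ is defined as a limit, unless both signs are zero. We write $b\prec b'$ if $X(b')\ne0$ and this ratio is $0$. This is a closed condition, and $\prec$ is the strict part of a total preorder.

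Setting $X^n$ to zero outside a subset of $\mathcal T$ defines the *truncation* of $X$ to that subset. If $F'\subseteq F$ and each member of $F\setminus F'$ is $\prec$ some member of $F'$, then $X_F$ is $X_{F'}$ extended by zeros.

We shall take weak limits of laws on the product of $\Xi$ with a compact metrizable space, all with marginal $P_0$. For such laws the portmanteau inequalities hold for Borel sets with closed $\xi$-sections, and for those with open $\xi$-sections [7]. For the sets used below, this also follows directly from Lusin's theorem.

The next lemma is an amenability statement, proved by a counting argument of the kind used in [1].

**Lemma 3.** *Every nonempty, closed, convex, $G_E$-invariant set of laws on $\Xi\times K$ contains a $G_E$-invariant law.*

*Proof.* Let $S\supseteq E$ be finite, and let $\Gamma_0$ be the finite group generated by the values of $e$ on $S$. Form a set $J$ by adding to $E$ exactly $n$ points of each sort meeting $S$, with new values of $e$ in $\Gamma_0$. We can arrange that every $\Gamma_0$-pattern over $j<|S|$ points of one sort is realized by $(1+o(1))n|\Gamma_0|^{-j}$ points, uniformly as $n\to\infty$. Indeed, independent uniform values achieve this with high probability, by Chernoff's bound.

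Consider switching maps into $J$ that fix $E$ and are defined on a set $S'$ with $E\subseteq S'\subseteq S$. Let a point of $S\setminus S'$ share its sort with $j$ points of $S'$. Each such map extends to that point in $(1+o(1))n|\Gamma_0|^{1-j}$ ways if $j\geq1$, and in $n$ ways if $j=0$. Consequently, if $\iota:S\to J$ is a uniformly chosen switching map fixing $E$, then each $\iota|_{S'}$ is asymptotically uniform in total variation.

Extend each $\iota$ to an element of $G_E$, and average the corresponding pullbacks of one law in the given set. If $\pi\in G_E$ and $S'\cup\pi S'\subseteq S$, then $\iota|_{S'}$ and $\iota\pi|_{S'}$ have asymptotically the same distribution. The average is thus asymptotically $\pi$-invariant on the coordinates indexed within $S'$. Take weak limit points as $n\to\infty$, and then as $S$ increases to $I$. ∎

**Definition 5 (Rule).** A *rule* is a triple $(F,s,\lambda)$, where $F\subseteq\mathcal T$ is finite, nonempty and aligned, $s\in\{-1,1\}$, and $\lambda:\Xi\to\{0\}\cup(0,\infty)^F$ is measurable. A random profile $X$ *obeys* it on a box $U$ if
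$$s\sum_{b\in F}\lambda_b X_F(b)\le0\qquad\text{almost surely on }\bigcap_{b\in F}U(b).$$
A set $\mathcal R$ of rules is *dense* in $U$ if, for every box $U'\subseteq U$ and each sign $s$, it contains a rule $(F,s,\lambda)$ such that
$$P_0\Big(\{\lambda\neq0\}\cap\bigcap_{b\in F}U'(b)\Big)>0. \tag{1}$$

**Definition 6 (Obstruction).** An *obstruction of length $d$* consists of $E$ and $b^\circ$ as above, a box $U$, a $G_E$-invariant set $\mathcal R$ of rules dense in $U$, and an equivariant random profile $X$ on an $E$-extension. We require that $X$ obey all rules of $\mathcal R$ on $U$ and that $P(U\cap\{X(b^\circ)\ne0\})>0$.

In Section 6, a failure of TE will produce an obstruction. To show that none exists, we start with the case of a single scale.

**Lemma 4.** *The profile of an obstruction is never that of a real family $(V(b))_b$, where $V$ is $\mathcal F_{Eb^\circ}$-measurable and bounded on $U$. In particular, no obstruction has length $0$.*

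*Proof.* Suppose otherwise, and replace $V$ by $V1_U$. Choose $T$ minimal such that $\bar V=\mathbb E[VH\mid\mathcal B]$ is nonzero for some bounded $\mathcal F_{Eb^\circ_T}$-measurable $H$. The full set of positions qualifies, with $H=V$. Passing to the positive or negative part, we may assume $H\ge0$. By Lemma 1(2), $U'=\{s\bar V>0\}$ is a box contained in $U$ for some sign $s$.

Take a rule satisfying (1), and fix $b\in F$. Multiply the inequality $s\sum_{b'\in F}\lambda_{b'}V(b')\le0$ by $H(b)$, and condition on $\mathcal B$. If $b'_T=b_T$, then $H(b')=H(b)$ and the term becomes $s\lambda_{b'}\bar V(b')$. Otherwise $b'$ meets $b_T$ in a proper subtuple, at the same positions. The term then vanishes, by the minimality of $T$ and Lemma 1(3). The resulting sum is strictly positive on the event in (1), a contradiction.

For $d=0$, a profile is just one sign, so it is of the excluded form. ∎

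For a bounded $\mathcal F_{Eb^\circ}$-measurable $\rho$, its *conditional supremum* is
$$r=\sup\{q\in\mathbb Q:P(\rho>q\mid\mathcal B)>0\}.$$
It is $\mathcal B_{Eb^\circ}$-measurable, and $\rho\le r$ almost surely. The next lemma shows that a shortest obstruction attains its largest scale.

**Lemma 5.** *Consider an obstruction of minimal length in which $\mathcal F_E=\mathcal B_E$. Let $\rho$ be $\mathcal F_{Eb^\circ}$-measurable with values in $[0,2]$, and let its conditional supremum satisfy $r\geq1$ on $U$. Assume that:*

*(a) for some $T_0\subseteq\{1,\dots,d\}$ and all aligned $b,b'$, almost surely on $U(b)\cap U(b')$ we have $r(b)=r(b')$ exactly when $b_{T_0}=b'_{T_0}$;*

*(b) the pair $(X,(\rho(b))_b)$ lies almost surely in a closed set $\Delta\subseteq K\times[0,2]^{\mathcal T}$ on which, for aligned $b,b'$,*
$$\rho(b)\ge1\ \Rightarrow\ X(b)\ne0,\qquad\quad \rho(b)\geq1\text{ and }\rho(b')<\rho(b)\ \Rightarrow\ b'\prec b .$$

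*Then $T_0=\emptyset$ and $P(U\cap\{\rho=r\})>0$.*

*Proof.* Put $Z_n=U\cap\{\rho>r-1/n\}$ and $Z=U\cap\{\rho=r\}$. For $T\supseteq T_0$, let $p_T(n)$ be the supremum of $\mathbb E[h1_{Z_n}]$ over all $\mathcal F_{Eb_T^\circ}$-measurable $h\ge0$ with $\mathbb E[h\mid\mathcal B]=1$. It is nonincreasing in $n$. For the full set of positions it equals $P(U)$: take $h=1_{Z_n}/P(Z_n\mid\mathcal B)$ on $U$, and $h=1$ elsewhere.

Choose $T\supseteq T_0$ minimal with $\lim_n p_T(n)>0$. If $T=\emptyset$, the only admissible $h$ is $1$, and the conclusion follows. Assuming $T\ne\emptyset$, we construct a shorter obstruction.

*The limit law.* Put $c=b^\circ_T$, and choose admissible $h_n$ with $\mathbb E[h_n1_{Z_n}]\ge\delta>0$. Let $P^*$ be a weak limit point of the laws of $(\xi,X,(\rho(b))_b)$ under $h_nP$. It is $G_{E\cup c}$-invariant and has marginal $P_0$. The rules on $U$, the inequalities $\rho(b)\le r(b)$ and membership in $\Delta$ all persist. For each $m$ we have $P^*(U\cap\{\rho\ge r-1/m\})\geq\delta$. Hence $P^*(Z)\ge\delta$.

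Let $\mathcal T_c=\{b\in\mathcal T:b_T=c\}$. Suppose that $b'\notin\mathcal T_c$ is aligned with a member of $\mathcal T_c$ and agrees with it on $T_0$. Then $b'\cap c=b'_{T'}$ with $T_0\subseteq T'\subsetneq T$. By Lemma 1, the variable $\mathbb E[h_n\mid\mathcal F_{Eb'}]$ is $\mathcal F_{Eb'_{T'}}$-measurable and has conditional mean $1$ given $\mathcal B$. So $\mathbb E[h_n1_{Z_m(b')}]\le p_{T'}(m)$ for all $m,n$. Since $Z_m(b')$ has open sections and $p_{T'}(m)\to0$, we obtain
$$P^*(Z(b'))=0. \tag{2}$$

*The new rules.* The set $\mathcal T_c$ is one $G_{E\cup c}$-orbit, which we regard as an orbit of tuples of length $d-|T|$. Let $X^*$ be the profile on $\mathcal T_c$ obtained by truncating $X$ to the tuples $b$ for which $Z(b)$ holds. It is equivariant, and $X^*(b^\circ)\neq0$ on $Z$ by (b).

For each $(F,s,\lambda)\in\mathcal R$ with $F_c=F\cap\mathcal T_c\ne\emptyset$, form the rule $(F_c,s,1_Q\lambda|_{F_c})$. Here $Q$ is the event that $U(b)$ holds for all $b\in F$ and that the maximum of $r$ over $F$ is attained in $F_c$. These rules form a $G_{E\cup c}$-invariant set. They are dense in $U$: on a non-null part of the event in (1), a fixed $b\in F$ maximizes $r$, and we can translate the rule so that $b=b^\circ$.

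It remains to check that $X^*$ obeys them. Work on $Q$. If $Z(b)$ fails for all $b\in F_c$, then $X^*_{F_c}=0$. Otherwise fix $b\in F_c$ satisfying $Z(b)$, and consider any $b'\in F$ that lies outside $F_c$ or fails $Z(b')$. If $b'_{T_0}\ne b_{T_0}$, then $\rho(b')\le r(b')<r(b)$ by (a). If $b'_{T_0}=b_{T_0}$, then $r(b')=r(b)$, and $Z(b')$ fails by assumption or by (2).

In both cases $\rho(b')<\rho(b)$, so $b'\prec b$. Therefore $X_F$ is $X^*_{F_c}$ extended by zeros, and the new rule follows from the old one. We have an obstruction of length $d-|T|$, contrary to minimality. ∎

**Theorem 1.** *There is no obstruction.*

*Proof.* Take one of minimal length $d$. By Lemma 4, $d\geq1$.

*Normalization.* The invariant laws on $\Xi\times K$ that have marginal $P_0$ and obey $\mathcal R$ on $U$ form a compact convex set. The continuous affine function $P\mapsto P(U\cap\{X(b^\circ)\ne0\})$ attains its positive maximum at an extreme point, which we take as $P$. For $A\in\mathcal F_E$, both densities $1\pm(1_A-P(A\mid\mathcal B))$ give laws in this set. Extremality therefore implies $\mathcal F_E=\mathcal B_E$.

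Shrink $U$ so that $P(X(b^\circ)\ne0\mid\mathcal B)>0$ on $U$. Every smaller box then still gives an obstruction.

*The largest scale.* Let $\rho_0$ be the rank of the preorder of $X$. Put $\rho=1+\rho_0$ if $X(b^\circ)\ne0$, and $\rho=0$ otherwise. Its conditional supremum satisfies $r\ge1$ on $U$. For aligned tuples, the implications
$$\rho(b)>0\Rightarrow X(b)\neq0,\qquad\rho(b')<\rho(b)\Rightarrow b'\prec b$$
hold almost surely and define a closed set. This gives (b) of Lemma 5.

Choose $T_0$ minimal such that $r$ agrees with a $\mathcal B_{Eb^\circ_{T_0}}$-measurable variable $r_0$ on some box inside $U$, and shrink $U$ to that box. Suppose aligned tuples with $b_{T_0}\ne b'_{T_0}$ had $r(b)=r(b')$ on a non-null part of $U(b)\cap U(b')$. Lemma 1(4), applied to $r(b)$ and $r_0(b')$, would contradict the minimality of $T_0$. Thus (a) holds too.

By Lemma 5, $r_0$ is $\mathcal B_E$-measurable and $Z=U\cap\{\rho=r_0\}$ is non-null. By Lemma 2, aligned tuples satisfying $Z$ are equivalent. They lie strictly above the aligned tuples that satisfy $U$ but not $Z$.

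*Passage to real values.* Let $b''$ be free over $b$. On $Z(b)$ we have
$$P(Z(b'')\mid\mathcal F_{Eb})=P(Z(b)\mid\mathcal F_E)>0 .$$
There, let $m(b)\in(0,\infty)$ be the least median of $|X(b)/X(b'')|$, conditionally on $\mathcal F_{Eb}$ and on $Z(b'')$. Define $V(b)$ to be $m(b)$ times the sign of $X(b)$ on $Z(b)$, and $0$ elsewhere.

For aligned $b,b'$ we can use the same $b''$ and, by Lemma 1(1), condition on $\mathcal F_{Ebb'}$ in both definitions. Medians are positively homogeneous, so $m(b)/m(b')=|X(b)/X(b')|$ on $Z(b)\cap Z(b')$. For aligned $F$ it follows that, on $\bigcap_{b\in F}U(b)$, the vector $V|_F$ is a nonnegative multiple of $X_F$. So the profile of $V$ also gives an obstruction of length $d$.

Shrink $U$ so that $P(V\ne0\mid\mathcal B)>0$ on it. Put $\rho'=|V|/(1+|V|)$, with conditional supremum $r'$. If $r'<1$ on a non-null part of $U$, then $V$ is bounded on a smaller box, contrary to Lemma 4.

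So $r'=1$ on $U$. Lemma 5 applies to $\rho'$ with $T_0=\emptyset$, taking for $\Delta$ the closure of the pairs arising in this way from real families. Indeed, the value $1$ in this closure corresponds to divergence to infinity, and smaller values to bounded sequences. The lemma gives $P(\rho'=1)>0$, which is impossible because $V$ is finite. ∎

## 6 The Model

We work over the constructible universe $L$ and force with the measure algebra of $(\Xi,P_0)$. The group $G$ acts on this algebra. A name is *supported* by a finite set $S$ if $G_S$ fixes it. Let $N\subseteq L[\xi]$ be the symmetric extension given by the hereditarily finitely supported names, which we call *symmetric names*. It is a model of ZF [9, Chapter 15].

We use three standard facts. Reals of $L[\xi]$ are represented by Borel functions of $\xi$ from the ground model. A set defined in $N$ from sets with $S$-supported symmetric names has such a name. The truth value of a statement about $S$-supported names is $G_S$-invariant, and so, by Lemma 1(2), belongs to $\mathcal B_S$.

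Call a box *separated* if it confines $z_{b^\circ_1},\dots,z_{b^\circ_d}$ to fixed pairwise disjoint clopen sets. Countably many separated boxes cover almost all of $\Xi$. If $U$ is separated and $U(b)\cap U(b')$ is non-null, then $b$ and $b'$ are aligned.

**Theorem 2.** *TE holds in $N$. If a vector space and a strict cone have symmetric names supported by $E$, then so does some total extension of the cone.*

*Proof.* We may assume it is forced that $\dot C$ is a strict cone in the real vector space $\dot W$ of $N$, by substituting the zero space where this fails. Consider the $E$-supported symmetric names forced to be strict cones containing $\dot C$. Up to forced equality they form a set, ordered by forced inclusion, and unions provide upper bounds of chains. By Zorn's lemma in the ground model, there is a maximal such name $\dot M$.

Suppose $\dot M$ is not forced to be total. Then there are a symmetric name $\dot v$, supported by some $E\cup b^\circ$, and a separated box $U$ forcing
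$$\dot v\in\dot W\setminus(\{0\}\cup\dot M\cup-\dot M).$$
Write $v(b)$ for the translates of $\dot v$, and redefine $v(b)$ as $0$ outside $U(b)$. Let $\mathcal R$ consist of all rules $(F,s,\lambda)$ such that the event $\{\lambda\ne0\}$ forces that the $\lambda_b$ belong to $N$ and
$$-s\sum_{b\in F}\lambda_bv(b)\in M\cup\{0\}. \tag{3}$$
This set is $G_E$-invariant.

It is also dense in $U$. Given a box $U'\subseteq U$ and a sign $s$, the set
$$\operatorname{posi}\big(M\cup\{s\,v(b):U'(b)\text{ holds}\}\big),$$
computed in $N$, has an $E$-supported name and properly contains $M$ on $U'$. By maximality it contains $0$ with positive probability. On a non-null event this is witnessed by (3), with a fixed finite nonempty $F$ whose members all satisfy $U'$. The set $F$ is aligned because $U$ is separated. Representing the coefficients by Borel functions, set to zero outside this event, gives a rule satisfying (1).

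In $L[\xi]$ choice holds, so $M$ extends to a total order on $W$, viewed as a vector space over the ordered field $\mathbb R^N$. For finite nonempty $F\subseteq\mathcal T$, put $w_F=\max_{b\in F}|v(b)|$ and
$$X_F(b)=\sup\{q\in\mathbb Q:q\,w_F\le v(b)\},$$
with $X_F=0$ if $w_F=0$.

This is a profile. To approximate it on finitely many tuples, list their nonzero Archimedean classes in decreasing order. Give each member of the $j$-th class its real ratio to a fixed positive element of that class, multiplied by $\eta^j$, and let $\eta\downarrow0$. By (3), $X$ obeys $\mathcal R$ on $U$, and $X(b)\ne0$ on $U(b)$ for every $b$.

Represent $X$ by a Borel function of $\xi$. In the ground model, the law of $(\xi,X)$ has marginal $P_0$ and the two properties just stated. The laws with these three properties form a closed, convex, $G_E$-invariant set. By Lemma 3 one of them is invariant. It gives an obstruction, contrary to Theorem 1. ∎

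**Theorem 3.** *In $N$, every ultrafilter on every set is principal.*

*Proof.* *Ultrafilters on $\mathbb N$.* Suppose that a name $\dot{\mathcal U}$ supported by $E$ denotes a nonprincipal ultrafilter on a non-null event $Q\in\mathcal B_E$. Choose a sort $I_k$ disjoint from $E$. All ordered pairs of distinct points of $I_k$ are $G_E$-conjugate. So the indicator of $\{u_{aa'}\in\mathcal U\}$ is $\varphi(\xi_E,z_a,z_{a'},u_{aa'})$ for a single Borel function $\varphi$, where $\xi_E$ lists the coordinates indexed within $E$.

For every $\gamma\in\Gamma$ there are three points of $I_k$ whose $e$-values sum to $\gamma$. Their three random sets are $u$, $u'$ and $u+u'+\gamma$, with $u,u'$ independent and uniform. The limit along $\mathcal U$ is additive modulo $2$, and it sends $\gamma$ to its eventual value $\lim\gamma$. Hence, almost everywhere with $\xi_E$ in $Q$,
$$\varphi(\xi_E,z,z',u)+\varphi(\xi_E,z',z'',u')+\varphi(\xi_E,z,z'',u+u'+\gamma)=\lim\gamma\pmod 2 .$$
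Compare $\gamma=0$ with $\gamma_n=1_{[n,\infty)}$. Translating the last argument by $\gamma_n$ changes $\varphi$ almost everywhere on $Q$, for every $n$. Since $\gamma_n\to0$ in $Y$, this contradicts the continuity of translation in $L^1$.

*Ultrafilters on ordinals.* By the first part, every ultrafilter in $N$ contains a member of each countable partition. Suppose a non-null event $Q$ forces $\mathcal U$ to be nonprincipal on an ordinal $\kappa$. Then $A\mapsto P_0(A\in\mathcal U\mid Q)$ is, in $L$, a countably additive probability on all subsets of $\kappa$ that vanishes on points. By the theorems of Ulam and Scott, $L$ has no such probability [9, Chapters 10 and 17].

Consequently every ultrafilter in $N$ contains a member of each well-ordered cover of its underlying set. It is also closed under well-ordered intersections. In particular, an ultrafilter on a set that injects into some $Y^d$ is principal: intersect the countably many sets that decide the binary coordinates.

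*Arbitrary sets.* Let $\dot v$ be a symmetric name supported by $b^\circ$, and use the notation of Section 4 with $E=\emptyset$. Call a separated box $U$ *reduced for $\dot v$* if it is disjoint from every event $\{\dot v=\dot w\}$, where $\dot w$ is a symmetric name supported by a proper subtuple of $b^\circ$. We claim that $v$ is then forced to be injective on $\{b:U(b)\}$.

Otherwise, after translation, $v(b^\circ)=v(b')$ on a non-null part of $U\cap U(b')$, for some $b'\ne b^\circ$. These tuples are aligned; let $c$ be their common subtuple. Apply Theorem 2 to the empty cone in the free vector space on $\{v(b):b\in\mathcal T\}$. It gives a linear order on that set with a $G$-invariant name. This induces a random total preorder on the $G_c$-orbit of $b^\circ$. Let $\rho_0$ be its rank, given by Lemma 2 over $c$.

We have $\rho_0(b^\circ)=\rho_0(b')$ on a non-null part of $U$. By Lemma 1(4), $\rho_0(b^\circ)=H$ on a non-null part of $U$, for some $\mathcal B_c$-measurable $H$. By Lemma 2(2), all tuples $b$ of this orbit satisfying $U(b)$ and $\rho_0(b)=H$ have the same value $v(b)$. The set of these values has a name supported by $c$, and so does its union. That union equals $v(b^\circ)$ on a non-null part of $U$, contrary to the choice of $U$. This proves the claim.

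For a reduced box, the set $\{v(b):U(b)\}$ has a $G$-invariant name. By the claim it injects into $Y^d$ in $N$, through $v(b)\mapsto(z_{b_1},\dots,z_{b_d})$. Every element of $N$ belongs to such a set: choose a name for it with a support of least size, and then the generic filter contains a reduced box for that name.

Any set in $N$ is therefore covered by the sets arising from some ground-model set of pairs $(\dot v,U)$. Enumerating these pairs in $L$ gives a well-ordered cover with a $G$-invariant name. An ultrafilter concentrates on one member of this cover, and is thus principal. ∎

## 7 Atoms and Propositional Logic

Theorems 2 and 3 and Proposition 1 give our main result.

**Theorem 4.** *If ZF is consistent, then so is ZF together with all of the following statements.*

1. *Every strict cone in every real vector space is contained in a total one.*
2. *For every $\Omega$, the map $D\mapsto At(D)$ is injective on $\Phi(\Omega)$, and it turns combination into intersection and extraction into saturation.*
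3. *The Hahn–Banach theorem and the order extension principle hold.*
4. *Every ultrafilter on every set is principal.*

In [11] a proposition $S\subseteq\Omega$ is represented by $D_S=\{f:\inf_Sf>0\}\cup\mathcal L^+$. We say that a coherent set *decides* $S$ if it contains $D_S$ or $D_{\Omega\setminus S}$.

Disjunctive assessments are modelled in [3] by families $\mathcal K$ of finite sets of gambles, each judged to contain a desirable gamble. Their coherence axioms are finitary, and so are preserved by nonempty intersections and directed unions. Each coherent $D$ gives a coherent family $\mathcal K_D$, consisting of the finite sets that meet $D$. The representation theorem of [3] for coherent choice functions, proved with Zorn's lemma, says that every coherent $\mathcal K$ is the intersection of a nonempty collection of families $\mathcal K_D$.

**Corollary 1.** *In $N$, a coherent set that decides all propositions contains $D_{\{\omega\}}$ for some $\omega\in\Omega$. Moreover, on every infinite $\Omega$ there is a coherent $\mathcal K$ contained in no $\mathcal K_D$.*

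*Proof.* Put $f_S=1_S-2/3$. Suppose that a coherent $D$ contains $f_S$ or $f_{\Omega\setminus S}$ for every $S$. Any three members of $\mathcal U=\{S:f_S\in D\}$ have a common point, since otherwise the three gambles would have a nonpositive sum. So $\mathcal U$ is an ultrafilter, and it is principal at some $\omega$. If $D$ decides all propositions, this applies because $f_S\in D_S$. Such a $D$ cannot contain $D_{\Omega\setminus\{\omega\}}$, so it contains $D_{\{\omega\}}$.

For infinite $\Omega$, consider the assessment consisting of all pairs $\{f_S,f_{\Omega\setminus S}\}$ and all singletons $\{f_S\}$ with $S$ cofinite. By the preceding argument, no $\mathcal K_D$ contains it. Each finite part, however, lies in $\mathcal K_{D_{\{\omega\}}}$ for a suitable $\omega$. For each finite part, intersect all the families $\mathcal K_D$ containing it. The directed union of these intersections is the required $\mathcal K$. ∎

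## 8 Conclusions

Although propositional logic embeds into desirability, the representation of coherent sets by atoms yields no nonprincipal ultrafilter over ZF. This remains true when total extension is assumed for all real vector spaces. Disjunctive assessments mark the difference: representing them requires a nonprincipal ultrafilter on every infinite possibility space.

Unlike the model of [14], ours does not satisfy dependent choice. A sequence supported by $E$ can list $z_a$ only for $a\in E$, so the infinite set $\{z_a:a\in I\}$ has no countably infinite subset in $N$. Finite supports are essential to the descent in Lemma 5, and whether Theorem 4 can be combined with dependent choice is left open.
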